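# Tight Bounds on Long-run Overweight and Duration in Double-layered Food Packing Systems with Independent Item Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the worst-case trade-off between overweight and duration in hoppers for double-layered food packing systems of upright and diagonal types with $n$ slots. Each operation discharges a package of weight at least $T$, after which the emptied hoppers are refilled. Item weights are drawn independently from a distribution on $[T/K,T)$, where $K\ge3$ is fixed, and no item may stay for more than $D$ operations. The excess of a policy is the amount, relative to $T$, by which its long-run mean package weight exceeds the best value attainable with unlimited storage. For fixed $\eta>0$, large $n$ and $D\ge(1+\eta)n$, we prove that the least excess which can be guaranteed for all distributions is
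$$\Theta\left(\frac{\log n}{n}+\frac{(\log n)^{3/2}}{D}\right).$$
The upper bound is attained by a randomized online policy which does not know the distribution. The lower bound holds for a uniform distribution, even if all future weights are known. We also give a distribution on three weights for which every online policy that minimizes the weight of the current package, including the lexicographic bi-criteria rule, has an excess bounded away from zero as $n$ grows.

**Key words**: Food Packing Equipments, Online Bin Covering, Target Weight Constraint, Duration in Hoppers, Random Matching.

## 1. Introduction

An automatic combination weigher holds portions of food, called items, in a number of hoppers. It repeatedly discharges some of them as a package whose weight reaches a target $T$. In the double-layered systems modeled by Karuno, Nagamochi and Wang⁽¹⁾, each of $n$ slots has a weighing hopper above a booster. The user wants packages with little overweight, and also wants no item to stay long in the system. Those authors express the two aims as a lexicographic problem for a single operation, solve it in $O(nT)$ time for integral data, and examine a series of operations by simulation.

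Both aims, however, concern the whole series, since an item used now is missing later. We therefore ask how light the packages can be in the long run, given $n$ slots and a limit $D$ on the durations. We assume independent and identically distributed weights in $[T/K,T)$ for a fixed $K\ge 3$, and compare a policy with the best packing of the same items under unlimited storage. For $D\ge(1+\eta)n$ and large $n$, we prove that the optimal relative excess, in the worst case over distributions, has order
$$\frac{\log n}{n}+\frac{(\log n)^{3/2}}{D}.\tag{1}$$
For $D\le(1-\eta)n$, the worst-case excess is at least $\eta$.

Thus $n$ slots come within nearly $1/n$ of unlimited storage for every such distribution, whereas packing successive batches of $n$ items optimally can lose order $n^{-1/2}$. In the worst case, the limit $D=2n$ costs a factor of order $\sqrt{\log n}$, and this cost disappears when $D$ reaches order $n\sqrt{\log n}$. Neither the type of slots nor knowledge of the future changes the order. Finally, the primary objective of the lexicographic problem can itself be an obstacle. For some distribution, minimizing the weight of each package leaves an excess which no number of slots removes.

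Earlier work on combination weighers treats algorithms for one operation⁽¹⁾˒⁽²⁾, statistical phenomena⁽³⁾ and the setting of the feed⁽⁴⁾. Without the hoppers, the problem is bin covering⁽⁵⁾, which has been studied for random items with unlimited storage⁽⁶⁾ and with boundedly many open bins⁽⁷⁾. We know of no earlier bound of the form of Eq. (1). Matching arriving items to a model packing is an idea of Rhee and Talagrand⁽⁸⁾, and the logarithms come from planar matching theorems⁽⁹⁾⁻⁽¹¹⁾.

The closest dynamic results are due to Shor and to Kanoria. Shor⁽¹²⁾ obtains waste $\Theta(\sqrt{N\log N})$ for online bin packing of $N$ uniform items by balancing balls among buckets. Kanoria⁽¹³⁾ bounds the cost of dynamic matching on a line with $m$ supply units between orders $(\log m)/m$ and $(\log m)^2/m$, and our first lower bound follows his use of time as a second dimension. His recent work on two-sided matching⁽¹⁴⁾ exploits cancellation across dyadic scales with the same tent functions as our Lemma 4.

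A weigher imposes three hard conditions at once: no package is underweight, the stock never exceeds the hoppers, and no item overstays. Our main step is to combine an online solution with small stock and a clairvoyant solution with short waiting times into one online solution with both properties. It uses Lipschitz truncation⁽¹⁵⁾, which has also been applied to static random matching⁽¹⁶⁾, and the least action principle for sandpiles⁽¹⁷⁾.

## 2. Problem Description

### 2.1. Packing Operations

We use the model of Karuno et al.⁽¹⁾ All $2n$ hoppers are full before each operation. An operation removes a *package*, that is, a set of items of total weight at least $T$. In the *upright* type, the item in a weighing hopper can be taken only together with the item in its booster. In the *diagonal* type, at most one item can be taken from each slot. Note that any set of booster items can be taken in both types.

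An emptied booster receives the item above it. Emptied weighing hoppers are refilled, in a fixed order, from a sequence of items with weights $w_1,w_2,\dots$. The *duration* of an item is the number of operations at which it is in the system.

### 2.2. Formulation

Fix an integer $K\ge3$, and let $n\ge K$. The weights are independent, with a common distribution $\mu$ on $[T/K,T)$ and mean $\bar w$. Hence a package has at least two items, and any $K$ items form a package. A policy is *online* if it uses only the weights fed so far and its own random choices. It is *clairvoyant* if it may use the whole sequence. We put
$$W_{\rm mean}=\limsup_{N\to\infty}\frac1N\,\mathbb E[\text{total weight of the first }N\text{ packages}].$$

Let $\mathrm{OPT}(A)$ be the largest number of disjoint packages in a multiset $A$. By superadditivity, $\mathrm{OPT}(w_1,\dots,w_M)/M$ converges almost surely and in mean to a constant $\rho\in[1/K,1/2]$. The least mean package weight with unlimited storage is then $W^*=\bar w/\rho$. The *excess* of a policy is
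$$e=(W_{\rm mean}-W^*)/T.\tag{2}$$
A policy is *$D$-fresh* if every duration is at most $D$ with probability one. We allow $D=\infty$.

Below, $c$ and $C$ are positive constants which depend at most on $K$ and may change from line to line.

### 2.3. Matching Theorems

We use three known results on independent uniform points in the unit square.

**(M1)** (Ajtai, Komlós and Tusnády⁽⁹⁾.) For large $m$, the shortest perfect matching between $m$ red and $m$ blue points has expected total length at least $c\sqrt{m\log m}$.

**(M2)** (Shor⁽¹⁰⁾.) Color $M$ points red or blue by fair coins, and allow a blue point to be matched to a red point above it and to its right. For large $M$, a maximum matching leaves at least $c\sqrt M(\log M)^{3/4}$ points unmatched in expectation.

**(M3)** (Leighton and Shor⁽¹¹⁾; see Talagrand⁽¹⁸⁾ for general $M$.) With probability tending to one, the square can be partitioned into $M$ regions of area $1/M$, one for each of $M$ points, so that each region lies within distance $C(\log M)^{3/4}/\sqrt M$ of its point.

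## 3. An Online Policy

### 3.1. Reduction to a Stream

A *packer* reads items one by one, and after each reading may release packages made of items already read. It has *stock* $S$ if at most $S$ read items remain unreleased after each reading. It has *delay* $\Delta$ if the $i$-th item is released at the latest upon reading the $(i+\Delta)$-th. It has *rate* $\rho'$ if, almost surely, the lower limit of the number of released packages per item read is at least $\rho'$.

**Lemma 1** A packer with stock $S<n$, delay $\Delta$ and rate $\rho'>0$ yields, for both types, an $(n+\Delta)$-fresh online policy with $W_{\rm mean}\le\bar w/\rho'$.

**Proof.** Number the items in the order in which they enter the boosters. At each operation, if no released package is waiting, let the packer read booster items in this order until it releases one. It does so before the $n$ boosters are exhausted, since $S<n$. Then discharge a released package. The policy never inspects a weighing hopper, so the items read are independent with distribution $\mu$.

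When item $i$ first lies in a booster, at least $i-n$ items have been discharged. When it leaves, at most $i+\Delta$ have been read. Each operation discharges at least two items, so item $i$ spends at most $(n+\Delta)/2$ operations in the booster. Its time in the weighing hopper is the time of its predecessor in the booster. This proves the bound on durations.

Let $M_N$ items be read in the first $N$ operations. Then $M_N\le nN$, and at most $N+n$ packages have been released, so $\limsup M_N/N\le1/\rho'$. The law of large numbers and Fatou's lemma bound $W_{\rm mean}$. ■

### 3.2. Classes and Orders

Let $B=2^L$ be a sufficiently large power of two. We put
$$\beta=\kappa L,\qquad r=8\beta,\qquad R=5r\lceil\sqrt L\,\rceil,\tag{3}$$
where $\kappa\ge3$ is an absolute integer constant fixed in Lemma 3.

For now, suppose that $\mu$ is known, and let $Q$ be its quantile function. Breaking ties at atoms at random, write each weight as $Q(U)$ with $U$ uniform on $(0,1)$. The *class* of the item is $\lceil BU\rceil$. Put $v_1=T/K$ and $v_u=Q((u-1)/B)$ for $2\le u\le B$, so that an item of class $u$ weighs at least $v_u$. The *template* consists of $r$ copies of each of $v_1,\dots,v_B$.

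**Lemma 2** The template contains at least $\rho rB-Cr$ disjoint packages, each with at most $K$ items.

**Proof.** A *pattern* is a multiset of at most $K$ weights with sum at least $T$. Let $\mathrm{LP}(A)$ be the largest total amount of patterns, taken fractionally, which uses no weight more often than it occurs in $A$. This value is homogeneous, and is monotone in the items and their weights. It drops by at most one when an item is removed. Rounding each random item of class $u$ up to $v_{u+1}$, with $v_{B+1}=T$, gives
$$\rho B\le \mathrm{LP}(v_2,\dots,v_B,T)\le \mathrm{LP}(v_1,\dots,v_B)+1.$$

It remains to show $\mathrm{OPT}(A)\ge \mathrm{LP}(A)-C\log(2m)$ for $|A|=m$, since $\log(2rB)\le Cr$. We follow Karmarkar and Karp⁽¹⁹⁾. The claim is trivial for $m\le2K$. Otherwise, sort $A$ decreasingly into groups of $2K$ items. Drop the last incomplete group, and round the items of each group down to its least weight. The result dominates $A$ without its $2K$ heaviest items, so LP drops by at most $2K$.

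There are now at most $m/(2K)$ distinct weights, and a basic optimal solution uses at most that many patterns. Pack their integer parts. The fractional parts fit in a sub-multiset of the remaining items of size at most $m/2+m/(2K)\le2m/3$. Induction on $m$ completes the proof. ■

We call these packages *orders*. A copy of $v_u$ in the template is a *request* of class $u$, and a request in no order is *idle*. An item of class at least $u$ can fill a request of class $u$.

### 3.3. Two Flows

The packer works in *epochs* of $B$ *rounds*. In each round it issues the template once, and reads a Poisson number of items with mean $rB$. The numbers $a_t(u)$ of items of class $u$ in round $t$ are then independent Poisson variables with mean $r$.

Let *cut* $u$ lie between classes $u$ and $u+1$, for $0\le u\le B$. A *flow* is a real array $f_t(u)$, $0\le t,u\le B$, with $f_0=0$. We regard $f_t(u)$ as the amount passed downward through cut $u$ in the first $t$ rounds, and define the *imbalance* of class $u$ by
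$$q^f_t(u)=\sum_{s\le t}(a_s(u)-r)+f_t(u)-f_t(u-1).\tag{4}$$
A flow is *slow* if $|f_t(u)-f_{t-1}(u)|\le\beta$ for all $t$ and $u$.

Our first flow has small imbalance in every class, but depends on the future.

**Lemma 3** For a suitable $\kappa$, with probability tending to one as $B\to\infty$, we have $r/2\le a_t(u)<2r$ for all $t$ and $u$, and there is a slow flow $g$ with $|q^g_t(u)|\le R$ for all $t$ and $u$.

**Proof.** Put $H=B\lceil\sqrt L\,\rceil$. Realize the $a_t(u)$ as the counts in unit cells of a Poisson process of intensity $r$ on $[0,H]\times[0,B]$. Let it have $\lambda HB$ points. With probability tending to one, all cell counts lie in $[r/2,2r)$ by Chernoff's bound. Also $|\lambda-r|B\le\beta/2$ by Chebyshev's inequality, since $\lambda B$ has variance at most $r$.

Rescale the rectangle to a square and apply (M3). The distance in (M3) is at most $C\sqrt{L/r}/B$, with $C$ independent of $\kappa$ for large $B$. We fix $\kappa$ so that it is at most $1/(100B)$. In the original scale, each point then owns a region of area $1/\lambda$. The owner $p(z)$ of a location $z=(z_1,z_2)$ differs from $z$ by at most $\theta=\lceil\sqrt L\,\rceil/100$ in the first coordinate, and by at most $1/100$ in the second. Define
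$$g_t(u)=\lambda\int_{z_1\le t}\big(\mathbf 1[z_2\le u]-\mathbf 1[p_2(z)\le u]\big)\,dz-(\lambda-r)tu.$$
The integrand is $1$ only in a strip of width $1/100$, and is $-1$ only in another such strip. So $g_t(u)$ changes in a round by at most $\lambda/100+\beta/2\le\beta$. Substitution in Eq. (4) gives
$$q^g_t(u)=\sum_{s\le t}a_s(u)-\lambda\cdot\mathrm{area}\{z:\ z_1\le t,\ p(z)\text{ is in class }u\}.$$
Only points of class $u$ with first coordinate within $\theta$ of $t$ contribute to this difference, each by at most one. There are at most $2r(2\theta+2)\le R$ of them. ■

Our second flow can be computed online, and has small total imbalance throughout the epoch.

**Lemma 4** There is an integer-valued slow flow $h$ such that $h_t$ depends only on $a_1,\dots,a_t$, and
$$\mathbb E\max_{t\le B}\|q^h_t\|_1\le CrB.\tag{5}$$

**Proof.** We construct a real flow which changes by at most $\beta/2$ per round. Rounding it down keeps it slow and changes each imbalance by less than one. Write $q_t$ for the imbalance of the real flow.

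*Construction.* Consider the dyadic intervals $I$ of classes, of size $|I|=B/2^j$ at depth $j=0,\dots,L-1$. Let $X_I(t)$ be the sum of $q_t$ over the lower half of $I$ minus its sum over the upper half. Let $\xi_I(t)$ be the same difference for $a_t$, and put $s_I(t)=-\operatorname{sgn}X_I(t-1)$. Let $\Lambda_I$ be the tent function on cuts which is one at the midpoint of $I$, vanishes at its ends and outside it, and is linear on each half.

For each power of two $d\le L$, *band* $d$ consists of the intervals at depths $d-1,\dots,\min\{2d-2,L-1\}$. Its *roots* are the $2^{d-1}$ intervals at depth $d-1$. In each round we define a function $\varphi=\varphi^{(d)}$ on cuts. It is zero at the ends of the roots. Proceeding down the band, for an interval $I$ with ends $x,y$ and midpoint $z$, put
$$\bar\varphi_I=\frac{\varphi(x)+\varphi(y)}2,\qquad\sigma_I=1-|\bar\varphi_I|,\qquad\varphi(z)=\bar\varphi_I+\frac{\sigma_Is_I}{2\sqrt d},\tag{6}$$
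and interpolate linearly at the end. Then $|\varphi|<1$, and $\varphi=\sum_I\sigma_Is_I\Lambda_I/(2\sqrt d)$, the sum being over the band.

The increment of the flow in the round is $(\beta/8)\sum_d\sqrt{d/L}\,\varphi^{(d)}$. Its absolute value is at most $\beta/2$, since $\sum_d\sqrt{d/L}<4$. The difference $\Lambda_I(u)-\Lambda_I(u-1)$ is $2/|I|$ times the $\pm1$-valued Haar function of $I$. Orthogonality therefore gives
$$X_I(t)=X_I(t-1)+\xi_I(t)+2b\,\sigma_I(t)s_I(t),\qquad b=\frac{\beta}{16\sqrt L}=\Theta(\sqrt r).\tag{7}$$

*The factors $\sigma_I$ are seldom small.* The factor $\sigma_I$ is determined by the processes $\xi_{I'}$ of the proper ancestors $I'$ of $I$ in its band. Given these, $X_I$ is an odd function of the process $\xi_I$. Exchanging the two halves of $I$ in all rounds preserves the distribution of the arrivals, preserves each $\xi_{I'}$, and negates $\xi_I$. Hence $s_I(t)$ is conditionally symmetric.

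Let $\omega(x)=(1-x)^{-32}+(1+x)^{-32}$. The last term of Eq. (6) is at most $(1\pm\bar\varphi_I)/(2\sqrt d)$ in absolute value, for both signs. Taylor's formula, symmetry and convexity give
$$\mathbb E\,\omega(\varphi(z))\le(1+C/d)\,\mathbb E\,\omega(\bar\varphi_I)\le(1+C/d)\max\{\mathbb E\,\omega(\varphi(x)),\,\mathbb E\,\omega(\varphi(y))\}.$$
A band has at most $d$ depths. Therefore
$$\mathbb E\,\sigma_I(t)^{-32}\le C.\tag{8}$$

*One interval at one time.* Write $\|\cdot\|_{(p)}$ for the $L^p$ norm of a random variable. Fix $I$ and $t$, and put $l=|I|$. Let $A_k$ be the sum of $b\sigma_I$ over the last $k$ rounds up to $t$. Let $\xi^*_k$ be the largest absolute sum of $\xi_I$ over the last $k'\le\min\{k,t\}$ rounds. Applying Eq. (7) from the last time at which $X_I$ was zero or had the opposite sign, we obtain
$$|X_I(t)|\le4b+\max_{k\le t}(\xi_k^*-A_k)^+\le4b+\xi^*_l+\sum_{k=l,2l,4l,\ldots\le t}\frac{(\xi^*_{2k})^3}{A_k^2}.$$
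Here we used $(x-y)^+\le x^3/y^2$. Doob's inequality and the moments of the Poisson distribution give $\|\xi^*_k\|_{(48)}\le C\sqrt{klr}$. Jensen's inequality and Eq. (8) give $\|1/A_k\|_{(32)}\le C/(kb)$. By Hölder's inequality, the term with index $k$ has $L^8$ norm at most $Cl\sqrt r\sqrt{l/k}$. Thus
$$\|X_I(t)\|_{(8)}\le C|I|\sqrt r.\tag{9}$$

*All times.* Fix a band $d$, with $m=2^{d-1}$ roots. Split the rounds into at most $m^2$ periods of length $\max\{1,B/m^2\}$. This length is at most $|I|$ for every $I$ in the band. By Eq. (7) and Doob's inequality, the bound of Eq. (9) therefore also holds for the maximum $X_I^*$ of $|X_I|$ over one period.

For a root $J$, let $Y_J$ be the sum of $(X_I^*)^2/|I|$ over the intervals $I\subseteq J$ of the band. Then $\|Y_J\|_{(4)}\le CdrB/m$. Each $Y_J$ depends only on the arrivals in $J$, so these $m$ variables are independent. Their sum has mean at most $CdrB$, and its deviation from the mean has $L^4$ norm at most $CdrB/\sqrt m$. Taking the maximum over the periods costs a factor of at most $(m^2)^{1/4}$ in the deviation. Hence the expected maximum of $\sum_JY_J$ is at most $CdrB$.

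Finally, Parseval's identity reads
$$\|q_t\|_2^2=\frac1B\Big(\sum_{s\le t}\sum_u(a_s(u)-r)\Big)^2+\sum_I\frac{X_I(t)^2}{|I|}.$$
The first term has expected maximum at most $4rB$. Since $\sum_d d\le2L\le r$, we get $\mathbb E\max_t\|q_t\|_2^2\le Cr^2B$. The Cauchy–Schwarz inequality gives Eq. (5). ■

### 3.4. The Packer

We call items and requests *tokens*. A token is *new* in the round in which it arrives, and *old* afterward. Items may move to lower classes and requests to higher classes, so an item can always fill a request which lies in the same class.

An item moved below class 1, or used for an idle request, becomes *scrap*. A request moved above class $B$ *spoils* its order, if it has one. The other requests of that order become idle, and the items already assigned to it become scrap. Whenever $K$ scrap items are on hand, the $K$ oldest are released as a package. Any remaining scrap is added to the next released order.

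Let $f(u)$ count the moves through cut $u$ in the current epoch. Let $q(u)$ be the number of items minus the number of requests in class $u$. These satisfy Eq. (4). Round $t$ consists of four steps.

1. Read the items of the round and issue the template.
2. Put $k(u)=(h_t(u)+3\beta t-f_{t-1}(u))^+$. For each $u\ge1$, move $k(u)$ of the requests just issued in class $u$ up by one class. Add $k(0)$ new idle requests to class 1, counting them as moves through cut 0.
3. While some class has $|q(u)|>3R$, take the lowest such class. If $q(u)>3R$, move one of its new items down by one class. Otherwise move one of its new requests up by one class.
4. In each class, match as many items and requests as possible, oldest first. Release every order which is now filled.

The epoch is aborted during Step 1 if the round reads $2rB$ items or if some $a_t(u)<r/2$. It is aborted after Step 4 if $f_t(B)>rB$ or $\|q_t\|_1>C_0rB$, where $C_0$ is fixed below. Otherwise the round is *completed*. When an epoch ends or is aborted, all unreleased items become scrap, all requests are canceled, and a new epoch begins. We call this packer Flow_Pack.

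**Lemma 5** Steps 2 and 3 can always be carried out. A token which is still waiting at the end of its round is matched within $\tau=6R/r$ further rounds, unless the epoch ends or is aborted first.

**Proof.** Step 2 ensures $f_t\ge h_t+3\beta t$. Since $h$ is slow, the next round has $k(u)\le4\beta=r/2$. Thus Step 2 is possible, and leaves at least $r/2$ requests and $r/2$ items in each class.

A class holds at most $3R$ old tokens, so the new token needed in Step 3 exists. Step 3 terminates because each token moves in one direction. It removes a token from a class only if at least $3R\ge r/2$ tokens of that kind remain there.

Consequently, Step 4 matches at least $r/2$ pairs in every class. Old tokens never move, and at most $3R$ wait in a class. The bound on the waiting time follows. ■

The next lemma is the key step. Flow_Pack does not know the flow $g$, but the mere existence of $g$ makes Step 3 cheap.

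**Lemma 6** Suppose that a flow $g$ as in Lemma 3 exists. Then, after Step 4 of each round $t$,
$$f_t(B)\le6\beta t,\qquad\|q_t\|_1\le13\,\|q^h_t\|_1.\tag{10}$$

**Proof.** Define
$$\psi_t=h_t-g_t,\qquad\bar\psi_t(u)=\max_{0\le v\le B}\{\psi_t(v)-2R|u-v|\},\qquad F_t=g_t+\bar\psi_t+3\beta t.$$
The function $\bar\psi_t$ is $2R$-Lipschitz and is at least $\psi_t$. It changes by at most $2\beta$ per round, because $\psi_t$ does. Hence $F$ is a flow with
$$0\le F_t-F_{t-1}\le6\beta,\qquad|q^F_t|\le3R,\qquad F_t\ge h_t+3\beta t.\tag{11}$$

We claim that $f\le F_t$ throughout round $t$. After Step 2 we have $f=\max\{f_{t-1},h_t+3\beta t\}$, which is at most $F_t$ by induction and Eq. (11). During Step 3, put $\delta=F_t-f\ge0$. Then
$$q_t^F(u)-q(u)=\delta(u)-\delta(u-1).$$
If $q(u)\ge3R+1$, this gives $\delta(u-1)\ge1$, so the move through cut $u-1$ preserves $\delta\ge0$. If $q(u)\le-3R-1$, it gives $\delta(u)\ge1$, so the move through cut $u$ does the same. This proves the claim, and with it the first inequality of Eq. (10).

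Call a cut $u$ *bad* if $\bar\psi_t(u)>\psi_t(u)$. At any other cut, $h_t+3\beta t\le f_t\le F_t=h_t+3\beta t$. Thus $q_t(u)=q^h_t(u)$ for each class $u$ adjacent to no bad cut.

For a bad cut $u$, there is a cut $v$ with $\psi_t(v)-\psi_t(u)>2R|u-v|$. We have $\psi_t(x)-\psi_t(x-1)=q_t^h(x)-q_t^g(x)$ and $|q^g_t|\le R$. So the sum of $|q_t^h|$ over the classes between $u$ and $v$ exceeds $R|u-v|$.

Consider the bad cuts with such a $v>u$. Take the lowest one, cover the cuts $u,\dots,v-1$, and repeat from cut $v$. The corresponding sets of classes are disjoint, so there are at most $\|q_t^h\|_1/R$ such cuts. The case $v<u$ is symmetric. Hence at most $4\|q^h_t\|_1/R$ classes are adjacent to bad cuts. Each has $|q_t(u)|\le3R$, which proves the second inequality. ■

By Lemma 4 and Markov's inequality, we can fix $C_0$ so that $13\max_t\|q^h_t\|_1\le C_0rB$ with probability at least $3/4$. By Lemmas 3 and 6, for large $B$ an epoch completes all its rounds with probability at least $1/2$.

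**Lemma 7** For large $B$, Flow_Pack has stock $CBL$, delay $CBL^{3/2}$ and rate $\rho-C/B$. The same bounds can be attained without knowing $\mu$.

**Proof.** After a completed round, at most $C_0rB$ tokens wait. Each unfinished order has a waiting request and fewer than $K$ items. There are also fewer than $K$ scrap items, and at most $2rB$ items of the current round. This gives the stock $S\le CrB$.

By Lemma 5, an item is matched within $\tau$ rounds, and its order is filled within $\tau$ more, unless the item becomes scrap earlier. Scrap on hand leaves with the next release, which occurs within $S+1$ readings. The delay is therefore at most $2rB(2\tau+1)+S+1\le CBL^{3/2}$.

Suppose that an epoch completes $t$ rounds and reads $M$ items. Of the orders issued in those rounds, at most $rB$ are spoiled and at most $C_0rB$ are unfinished. By Lemma 2, the epoch releases at least $\rho rBt-C_1rB$ orders, for a constant $C_1$. Wald's identity gives $\mathbb EM\le rB(\mathbb Et+1)$. Also $\mathbb EM\ge rB^2/4$, since all rounds are completed with probability at least $1/2$. Hence, for a large constant $C_2$, the bounded variable
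$$Z=\rho rBt-C_1rB-(\rho-C_2/B)M\tag{12}$$
has $\mathbb EZ\ge rB$. The law of large numbers over the epochs gives the rate $\rho-C_2/B$.

If $\mu$ is unknown, attach an independent uniform tie-breaker to each item. At the start of each epoch, define the classes and $v_2,\dots,v_B$ by the empirical quantiles of all items read so far. Before any item has been read, use arbitrary classes with all $v_u=T/K$. The bounds on stock and delay hold for any classes.

On the scale of $U$, the class boundaries converge almost surely to the points $u/B$. Eventually each is within $1/B$ of its limit, and the template then has at most $r$ fewer orders than before. We enlarge $C_1$ and $C_2$ accordingly. The variable $Z$ depends only on the Poisson numbers and on the classes of at most $2rB^2$ items. Their joint distribution converges in total variation to the one analyzed above. So the conditional expectation of $Z$ given the past is eventually positive. The law of large numbers for bounded martingale differences gives the same rate. ■

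We obtain the following theorem.

**Theorem 1** Let $K\ge3$, $n\ge K$ and $n<D\le\infty$. For both types there is a $D$-fresh randomized online policy, independent of $\mu$, such that for every distribution $\mu$ on $[T/K,T)$,
$$e\le C\left(\frac{\log n}{n}+\frac{(\log n)^{3/2}}{D-n}\right).\tag{13}$$

**Proof.** Let $B$ be the largest power of two not exceeding $c\min\{n/\log n,\ (D-n)/(\log n)^{3/2}\}$. For small $c$, Lemma 7 gives stock less than $n$ and delay at most $D-n$. Since $\rho\ge1/K$, Lemma 1 gives $e\le C/B$.

If no sufficiently large $B$ is available, the right side of Eq. (13) is at least $K$ for a suitable $C$. It then suffices always to take the $K$ oldest booster items, which gives durations at most $2\lceil n/K\rceil\le n$. ■

## 4. Lower Bounds

### 4.1. Arbitrary Policies

Let $\mu_0$ be the uniform distribution on $[2T/5,3T/5]$, and scale so that $T=1$. Almost all items can be paired with total weight just above one, so $\rho=1/2$ and $W^*=1$. The arguments of this subsection use only the fact that at most $2n$ items are present at a time.

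Cut the feed into *blocks* of $M$ items. An operation *belongs* to a block if it is performed after the first item of that block is fed, and before the first item of the next block is fed. Let $G$ be the total overweight of the packages made by these operations. The first $N$ operations include all those belonging to the first $\lfloor2N/M\rfloor$ blocks. Therefore
$$\mathbb EG\ge s\ \text{ for every block}\quad\Longrightarrow\quad e\ge2s/M.\tag{14}$$

Fix a block, and number its items $1,\dots,M$. Color an item red if it weighs more than $1/2$, and blue otherwise. Let $Y$ be the absolute difference between the numbers of red and blue items, so that $\mathbb EY\le\sqrt M$. A *regular pair* is a package which consists of one red and one blue item of the block, and is made by an operation belonging to the block.

**Lemma 8** At most $4n+15G$ blue items of the block lie outside regular pairs.

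**Proof.** At most $2n$ items remain when the next block begins. At most $2n$ are paired with items of earlier blocks. Two blue items almost surely do not form a package. Finally, a package with $k\ge3$ items has overweight at least $2k/5-1\ge k/15$, so such packages contain at most $15G$ items. ■

Let $t_1<\dots<t_M$ be the order statistics of $M$ auxiliary independent uniform variables on $[0,1]$. Then $\Gamma=\max_i|t_i-i/M|$ satisfies $\mathbb E\Gamma\le C/\sqrt M$. Represent item $i$ by the point $(t_i,\,10|w_i-1/2|)$. As a set, these are $M$ independent uniform points in the unit square with independent fair colors. In a regular pair, the red point is higher than the blue one by ten times the overweight.

**Theorem 2** For the distribution $\mu_0$, all sufficiently large $n$ and $n\le D\le\infty$, every $D$-fresh clairvoyant policy of either type has
$$e\ge c\left(\frac{\log n}{n}+\frac{(\log n)^{3/2}}{D}\right).\tag{15}$$

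**Proof.** We prove the two terms separately. In each case, $A$ is a large constant.

For the first term, let $M=\lceil An^2/\log n\rceil$. If $i<k\le j$ for a regular pair $\{i,j\}$, then item $i$ is present when item $k$ is fed. Hence the sum of $|i-j|$ over the regular pairs is at most $2nM$. Their total length in the square is at most $2n+M\Gamma+10G$.

Delete $Y$ points of the majority color at random, and complete the surviving regular pairs arbitrarily to a perfect matching. By Lemma 8, this adds length at most $2(4n+15G+Y)$. Applying (M1) conditionally on the colors, we obtain
$$c\sqrt{M\log M}\le C(n+\sqrt M+\mathbb EG).$$
The left side is at least $c\sqrt A\,n$, while $\sqrt M=o(n)$. So $\mathbb EG\ge n$ for large $A$ and $n$, and Eq. (14) gives $e\ge c(\log n)/n$.

For the second term, let $D<\infty$ and $M=\lceil AD^2/(\log D)^{3/2}\rceil$. Since $\sqrt M=o(D)$, we have $\Gamma\le D/M$ and $Y\le D$ with probability tending to one. Suppose that these inequalities hold, and that $G\le D$.

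Consider a regular pair $\{i,j\}$ with $i<j$. Item $i$ is present at no more than $D$ operations, all belonging to the block. They discharge at most $2D+15G$ items. Hence $j-i\le2n+2D+15G\le19D$, and $|t_i-t_j|\le21D/M$.

Shift every red point to the right by $21D/M$ modulo one. This preserves the distribution of the colored point set. At most $23D$ points wrap around, and every regular pair whose red point does not wrap becomes admissible in (M2). By Lemma 8, the least number $V$ of unmatched points satisfies
$$V\le2(4n+15G+23D)+Y\le85D.$$

On the other hand, (M2) gives $\mathbb EV\ge c\sqrt A\,D$. Changing one colored point changes $V$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}V\le2M=o(D^2)$. For large $A$, we thus have $V>85D$ with probability tending to one. It follows that $G>D$ with probability at least $1/2$. Equation (14) now gives $e\ge D/M\ge c(\log n)^{3/2}/D$. ■

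**Corollary 1** Fix $K\ge3$ and $\eta>0$. For large $n$ and $(1+\eta)n\le D\le\infty$, the supremum over distributions on $[T/K,T)$ of the least excess of a $D$-fresh policy has the order of Eq. (1), with constants depending only on $K$ and $\eta$. This holds for both types, and for online as well as clairvoyant policies.

The threshold $D=n$ cannot be lowered. In $N$ operations the items accumulate a total duration of $2nN$, so at least $2nN/D$ items are fed. For $\mu_0$ this gives $e\ge n/D-1$, which is at least $\eta$ when $D\le(1-\eta)n$.

The block argument also applies to the experimental setting of Karuno et al.⁽¹⁾, with weights uniform on $\{35,\dots,55\}$ and $T=180$. There $W^*=180$, since weight $w$ can be paired with $90-w$. Every package has at least four items, so $G\ge(\sum_{i=1}^M(w_i-45))^+-40n$. Taking $M=\lceil An^2\rceil$ gives $\mathbb EG\ge n$, and hence $e\ge c/n$ for every policy. Thus, for $D=\infty$, Theorem 1 is within a factor $O(\log n)$ of optimal for that distribution too.

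### 4.2. Policies that Minimize Each Package

We call an online policy *myopic* if it always chooses a feasible package of least weight, with any rule for ties. Repeated use of any of the algorithms of Karuno et al.⁽¹⁾ is myopic.

**Theorem 3** Let $T=60$, and let the weights $15$, $20$ and $26$ be equally likely. There is an absolute constant $c_0>0$ such that every myopic policy of either type has $e\ge c_0$ for all $n\ge4$.

**Proof.** Call the package $\{15,20,26\}$ a *triple*. Every package has at least three items, and triples can use almost all items, so $W^*=61$.

Give the three weights the prices $16$, $21$ and $23$. A triple has price $60$, and every other package has price at least $62$. An item has mean price $20$ and mean weight $61/3$. By Wald's identity, if an expected fraction at least $\varepsilon$ of the packages are not triples in the long run, then $W_{\rm mean}\ge(61/60)(60+2\varepsilon)$.

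Consider nine consecutive operations. With probability $3^{-24}$, the next 24 items fed after the first of them all weigh $20$. We show that the nine packages cannot then all be triples. Suppose that they are. Then these 24 items are all that is fed before the ninth operation. Since the policy is myopic, no package of weight $60$ is feasible at any of the nine operations.

In the diagonal type, at most three slots contain an item of weight $15$ at the first operation, for otherwise four such items could be taken. So at most six such items are available, while nine are needed.

In the upright type, at most three boosters hold weight $15$ at the first operation, and their slots contain at most six such items. The first eight triples must therefore use items of weight $15$ which were in the weighing hoppers of two other slots. Once such an item has left, its slot contains only newly fed items. At the ninth operation, two slots thus hold weight $20$ in both hoppers, and the package $\{20,20,20\}$ is feasible. This is a contradiction.

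We may therefore take $\varepsilon=3^{-26}$. ■

The constant in this proof is very small, and the point of Theorem 3 is that it does not depend on $n$. For the same distribution and $D=2n$, the excess in Theorem 1 tends to zero.

## 5. Conclusions

We considered the whole series of operations of a double-layered food packing system with independent item weights in $[T/K,T)$. For $D\ge(1+\eta)n$, we determined up to constant factors the best worst-case trade-off between mean package weight and maximum duration. It has the same order for the upright and diagonal types, and one online policy attains it without knowing the distribution. We also showed that minimizing each package can prevent convergence to the optimum altogether.

The results are asymptotic, and our constants are too large for systems with ten or twenty slots. It remains open to find a rule with the same guarantee which is also competitive at such sizes, and to determine the optimal order for each individual distribution.
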